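# Power Allocation over Multiple Identical Gilbert-Elliott Channels with Few Power Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter splits its power equally over a subset of $N$ identical, positively correlated Gilbert-Elliott channels and observes only the channels it uses. From experiments with three channels, Li, Tang and Krishnamachari concluded that it should use either one channel or all of them. We bound the throughput lost, from a stationary start, when only $m$ subset sizes (power levels) are allowed. Suppose that the reward-to-penalty ratio is the same at every level. If uniform allocation has nonnegative throughput and $N\to\infty$, then, up to a vanishing error, the best $m$ levels lose at most a fraction $\beta^{m-1}/(1+\beta+\dots+\beta^{m-1})$ of the optimal gain over uniform allocation, where $\beta$ is the discount factor. A lower bound shows that this constant is the best possible over all channels, even for Shannon rates. For every $N$ and $\beta$, the loss is $O(\log m/m)$ times the peak rate, with a constant depending only on the channel, and for every channel the worst case is $\Omega(1/m)$. Finally, for each $N$ we construct a system with positive optimal throughput in which forbidding any one level reduces the throughput to zero.

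## I. Introduction

A radio that adapts its power to a fading channel needs a code and a modulation for each power level it supports. The number of levels is therefore a design cost. When channel states are learned only through acknowledgments, the power level also controls learning: spreading the power thinly reveals many channels, while concentrating it reveals few.

We study this trade-off in the model of Li, Tang and Krishnamachari [1]. In each slot the transmitter picks $k$ of $N$ channels and gives each of them power $P/k$. We call $k$ the *width* of the action, so widths correspond to power levels. The numerical study in [1] suggests that the widths $1$ and $N$ are the useful ones. We ask how well any $m$ widths can do, even when they are tuned to the system.

The two-channel problem was analyzed in [2] and [3], and [1] concentrates on $N=3$. For a single fixed width, used in every slot, Ahmad and Liu [4] proved that choosing the channels with the highest beliefs is optimal. Meshram and Kaza [5] study relaxations and heuristics for a given set of power levels. Discrete power control of a single link with channel knowledge is treated in [6]. For general Markov decision processes, Saldi, Linder and Yüksel [7] bound the loss from quantizing a $d$-dimensional action to $m$ values by $O(m^{-1/d})$. They require transition laws that are Lipschitz in total variation, whereas here the laws produced by different subsets are typically mutually singular. We know of no earlier bound, in either direction, on the cost of restricting this model to $m$ widths.

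Let $\delta_m(x)=x^{m-1}/(1+x+\dots+x^{m-1})$. All our results concern a stationary start and, unless stated otherwise, a constant reward-to-penalty ratio, as in the experiments of [1].

1. Suppose that uniform allocation has nonnegative throughput and $N\to\infty$. In the worst case, the best $m$ widths lose exactly the fraction $\delta_m(\beta)$ of the gain over uniform allocation (Theorems 1 and 2). This tends to $1/m$ as $\beta\to1$.
2. For each channel, the worst loss over all $N$, $\beta$ and rates, in units of the peak rate, is between $\Omega(1/m)$ and $O(\log m/m)$ (Theorem 3). The number of levels needed for a given accuracy thus stays bounded as $N$ and the horizon grow.
3. The widths $\{1,N\}$ can capture a vanishing share of the gain. There are also systems in which all $N$ widths are needed to earn anything (Section IV).

The lower bound comes from the feedback, and it holds even when the total rate is almost independent of the width. A slot that uses only channels just seen to be good must usually be narrower than the previous slot. With $m$ widths, the transmitter can narrow at most $m-1$ times in a row.

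## II. Problem Formulation

### A. Channel model and assumptions

The $N$ channels are independent two-state Markov chains. A channel is good with probability $\lambda_1$ if it was good in the previous slot, and with probability $\lambda_0$ otherwise. We assume $0<\lambda_0<\lambda_1<1$ and write
$$\sigma=\lambda_1-\lambda_0,\qquad \omega=\frac{\lambda_0}{1-\sigma},\qquad \Lambda=\frac{\lambda_1}{\lambda_0}.$$
Here $\omega\in(\lambda_0,\lambda_1)$ is the stationary probability of the good state.

An action is a set $S\subseteq[N]=\{1,\dots,N\}$. If $|S|=k$, each good channel in $S$ earns $R_k$, each bad one costs $C_k$, and the states of the channels in $S$ are revealed. As in [1], $R_k>C_k>0$, the sequences $R_k$ and $C_k$ strictly decrease, and $kR_k$ and $kC_k$ strictly increase. Put
$$f(k)=k(R_k+C_k),\qquad \theta_k=\frac{C_k}{R_k+C_k},$$
with $f(0)=0$. Then $f(k)$ strictly increases and $f(k)/k$ strictly decreases. We choose units so that $f(N)=1$. The peak rate $NR_N$ then lies between $1/2$ and $1$.

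The system has *constant ratio* if all $\theta_k$ equal a single $\theta\in(0,1/2)$. Every such $f$ and $\theta$ define admissible rates.

### B. The decision problem with a menu of widths

The belief $\mathbf p\in[\lambda_0,\lambda_1]^N$ lists the conditional probabilities that the channels are good. A channel is *fresh* if its belief is $\lambda_1$. We write $n(\mathbf p)$ for the number of fresh channels and $s(\mathbf p)=\sum_i(p_i-\omega)$. The belief with $n$ fresh channels and all other coordinates equal to $\omega$ is denoted $\mathbf z_n$.

Let $\bar p_S$ be the average belief on $S$. The expected reward is
$$g_S(\mathbf p)=f(|S|)\,(\bar p_S-\theta_{|S|}),\qquad g_\emptyset=0 .$$
For $i\in S$, the next belief is $\lambda_1$ with probability $p_i$ (a *success*) and $\lambda_0$ otherwise. For $i\notin S$ it is $T(p_i)=\lambda_0+\sigma p_i$. We write $E_SH(\mathbf p)$ for the expectation of $H$ at the next belief.

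A *menu* is a set $M\subseteq[N]$ of permitted widths. Idling is always permitted. For $\beta\in(0,1)$, the optimal value under $M$ solves
$$V_M(\mathbf p)=\max_{|S|\in M\cup\{0\}}\{g_S(\mathbf p)+\beta E_SV_M(\mathbf p)\},\tag{1}$$
and value iteration from zero converges to it uniformly. The value function of [1] is $V=V_{[N]}$. The throughputs from a stationary start are
$$W_M=(1-\beta)V_M(\mathbf z_0),\qquad W=W_{[N]},\qquad W_m=\max_{|M|\le m}W_M .$$

Uniform allocation, which always uses $[N]$, has throughput $u=\omega-\theta_N$. We call $W-u$ the *gain*. Some results assume that uniform allocation is the best one-slot action in the absence of information:
$$g_S(\mathbf z_0)\le u\quad\text{for all }S\subseteq[N].\tag{U}$$
For a constant ratio, (U) is equivalent to $\theta\le\omega$, that is, to $u\ge0$.

## III. The Loss from a Menu of $m$ Widths

We first establish properties of the value functions, and then prove the lower bound and two upper bounds.

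### A. Properties of the value functions

The symmetry and convexity in the first lemma are standard, and appear in [1] for the full menu.

***Lemma 1:*** $V_M$ is symmetric and convex in each coordinate. If $S\subseteq S'$, then $E_SV_M\le E_{S'}V_M$.

*Proof.* If $H$ is convex in each coordinate, then $g_S+\beta E_SH$ is affine in $p_i$ for $i\in S$ and convex in $p_i$ for $i\notin S$. Value iteration therefore preserves this convexity, and it also preserves symmetry. The last claim is Jensen's inequality, since $T(p_i)=p_i\lambda_1+(1-p_i)\lambda_0$. ∎

***Lemma 2:*** Suppose that the ratio is constant and $\theta\le\lambda_1$. At every belief $\mathbf p$, the unrestricted problem has an optimal action $S(\mathbf p)$ that contains all fresh channels.

*Proof.* Add a fresh channel to a set $S$ of size $k$. By Lemma 1, it suffices to show that the immediate reward does not fall. This is clear for $k=0$. Otherwise put $r_k=f(k)/k$ and $x=\sum_{i\in S}(p_i-\theta)$. The reward changes from $r_kx$ to $r_{k+1}(x+\lambda_1-\theta)$.

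If $x\le0$, the new reward is at least $r_{k+1}x\ge r_kx$. If $x>0$, then $\lambda_1-\theta\ge x/k$, so the new reward is at least $f(k+1)x/k\ge r_kx$. ∎

The next lemma is our main tool. Its constant does not depend on $N$, $\beta$ or $M$. The proof lets one system copy the actions of another, a familiar device for restless bandits (see, for example, [8]).

***Lemma 3:*** Let $\mathbf q$ be a fixed belief and $\mathbf p$ a random belief with finitely many values. If $\mathbb E(q_i-p_i)^+\le xq_i$ for all $i$, then
$$\mathbb E\,V_M(\mathbf p)\ge V_M(\mathbf q)-\Lambda x .$$

*Proof.* We use induction along value iteration, for all $\mathbf q$, $\mathbf p$ and $x$ at once. The claim holds for the zero function. Assume it for an iterate $H$, and let $S$ be a permitted action maximizing $g_S(\mathbf q)+\beta E_SH(\mathbf q)$. Use $S$ at $\mathbf p$ as well. The expected immediate reward falls by at most $x$.

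Couple the successors $\mathbf q'$ and $\mathbf p'$ through independent uniform variables $U_i$ that are independent of $\mathbf p$. Channel $i\in S$ succeeds in the first system if $U_i\le q_i$, and in the second if $U_i\le p_i$. Then $\mathbf q'$ is independent of $\mathbf p$. Put $d_i=\mathbb E[(q_i'-p_i')^+\mid\mathbf q']$.

- If $i\notin S$, then $d_i\le\sigma xq_i$, and $q_i'=T(q_i)\ge\lambda_1q_i$.
- If $i\in S$ and $q_i'=\lambda_0$, then $d_i=0$.
- If $i\in S$ and $q_i'=\lambda_1$, then $d_i=\sigma\,\mathbb E(q_i-p_i)^+/q_i\le\sigma x$.

In each case $d_i\le(\sigma x/\lambda_1)q_i'$. Applying the induction hypothesis conditionally on $\mathbf q'$, the total loss is at most $x+\Lambda\sigma x/\lambda_1=\Lambda x$. ∎

Taking $x=0$ shows that $V_M$ is nondecreasing. Taking $x=1$ gives
$$|V_M(\mathbf p)-V_M(\mathbf q)|\le\Lambda\quad\text{for all }\mathbf p,\mathbf q.\tag{2}$$

Next fix $\mathbf q$ and $S$, and let $H_y$ be the value of $V_M$ at a successor with exactly $y$ successes. This is well defined by symmetry. Turn a uniformly random set of $y-y'$ successes into failures and apply Lemma 3. This gives
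$$0\le H_y-H_{y'}\le\Lambda\,\frac{y-y'}{y}\qquad(0\le y'<y\le|S|).\tag{3}$$

We can now replace a wide random transition by a deterministic one, in the spirit of fluid approximations [9].

***Definition 1:*** For $S\neq\emptyset$, let $\mu=\sum_{i\in S}q_i$. The *mean successor* $\mathbf q^S$ is a successor of $\mathbf q$ under $S$ with exactly $\lceil\mu\rceil$ successes.

***Lemma 4:*** For every menu $M$ and every $S\ne\emptyset$,
$$|E_SV_M(\mathbf q)-V_M(\mathbf q^S)|\le\frac{2\Lambda}{\sqrt{\lambda_0|S|}},\qquad 0\le s(\mathbf q^S)-\sigma s(\mathbf q)\le1 .$$

*Proof.* Let $Y$ be the number of successes and $y=\lceil\mu\rceil\ge\lambda_0|S|$. By (3), $|H_Y-H_y|\le\Lambda|Y-y|/y$. Since $\operatorname{Var}Y\le\mu$, we have $\mathbb E|Y-y|\le\sqrt\mu+1\le2\sqrt y$. This proves the first claim. Summing the coordinates gives $s(\mathbf q^S)=\sigma(s(\mathbf q)+y-\mu)$, which proves the second. ∎

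### B. A lower bound for every menu

Call a sequence of systems with $N\to\infty$ *wideband* if $f(\lceil cN\rceil)\to1$ for each $c\in(0,1)$. The Shannon rates $R_k\propto\log(1+P/k)$, with $P$ fixed and a constant ratio, are wideband, because $k\log(1+P/k)$ increases to a finite limit. Put
$$a=\lambda_1-\omega,\qquad \kappa=(1-\sigma)(1-\lambda_1),\qquad \gamma=\frac{\beta(1-\lambda_1)}{1-\beta\lambda_1}.$$

***Theorem 1:*** Suppose that the ratio is constant and $\theta\le\omega$. For all $N$ and $m\ge1$,
$$W_m-u\le\beta a\,\bigl(1-\kappa\,\delta_m(\gamma)\bigr).\tag{4}$$
Along every wideband sequence of such systems with $\lambda_0,\lambda_1,\beta$ fixed, $W-u\to\beta a$, and hence
$$\liminf_{N\to\infty}\frac{W-W_m}{W-u}\ge\kappa\,\delta_m(\gamma).\tag{5}$$

*Proof.* Take any policy whose nonzero widths lie among $k_1\le\dots\le k_m$, where repetitions are allowed. In slot $t$, let $n_t$ be the number of fresh channels and $K_t$ the width. Define the *dilution* $D_t=(1-n_t/K_t)^+$, with $D_t=1$ if $K_t=0$. Thus $n_0=0$ and $D_0=1$.

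At least a fraction $D_t$ of the channels used are not fresh, and these have belief at most $T(\lambda_1)=\omega+\sigma a$. Since $f\le1$ and $\theta\le\omega$, the conditional expected reward $g_t$ satisfies
$$g_0\le u,\qquad g_t\le u+a\bigl(1-(1-\sigma)D_t\bigr)\quad(t\ge1).\tag{6}$$

To bound the dilution from below, define the potential
$$\varphi(n)=\sum_{j=1}^m w_j\min\{1,n/k_j\},\qquad w_j=\frac{\gamma^{j-1}(1-\gamma)}{1-\gamma^m}.$$
It is nondecreasing and concave, with $\varphi(0)=0$ and $\varphi\le1$. Suppose that $K_t=k_j$. We use three facts.

- $D_t+\varphi(n_t)\ge\varphi(k_j)$, because $\varphi(n_t)\ge(1-D_t)\varphi(k_j)$.
- Given the past, $n_{t+1}$ is at most $k_j$ and has mean at most $\lambda_1k_j$. Hence $\mathbb E_t\varphi(n_{t+1})\le\varphi(k_j)-(1-\lambda_1)w_j$.
- $\varphi(k_j)\ge w_1+\dots+w_j=(1-\gamma^j)/(1-\gamma^m)$.

Together with the identity $\beta(1-\lambda_1)(1-\gamma)=(1-\beta)\gamma$, these give
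$$D_t+\varphi(n_t)-\beta\,\mathbb E_t\varphi(n_{t+1})\ \ge\ (1-\beta)\frac{1-\gamma^j}{1-\gamma^m}+\beta(1-\lambda_1)w_j\ =\ \frac{1-\beta}{1-\gamma^m}.$$
The same final bound holds in an idle slot, where $D_t=1$ and $n_{t+1}=0$, because $\gamma\le\beta$.

Multiply by $\beta^t$, take expectations and sum. The potential telescopes, and removing the term $D_0=1$ leaves
$$\sum_{t\ge1}\beta^t\,\mathbb ED_t\ge\frac{\gamma^m}{1-\gamma^m}.$$
By (6), $W_m-u\le\beta a-a(1-\sigma)(1-\beta)\gamma^m/(1-\gamma^m)$. The identity above turns this into (4).

For the second claim, (6) gives $W-u\le\beta a$. Conversely, use all channels in slot $0$ and exactly the fresh channels afterwards. For $t\ge1$, the count $n_t$ is binomial with parameters $N$ and $\omega\lambda_1^{t-1}$. The expected reward in slot $t$ is $\mathbb Ef(n_t)(u+a)$, and $\mathbb Ef(n_t)\to1$ along a wideband sequence. Dominated convergence gives $W-u\to\beta a$. ∎

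### C. The exact constant for many channels

The matching menu comes from a schedule of period $m$: probe every channel, then follow the mean trajectory of an optimal policy for $m-1$ slots. The result also covers ratios that vary with $k$, provided that a single channel carries a vanishing share of the peak rate.

***Theorem 2:*** Fix $\lambda_0,\lambda_1,\beta$ and $m\ge1$. Consider systems satisfying (U) with $N\to\infty$, whose rates may depend on $N$. Suppose that each system has constant ratio, or that $f(1)\to0$. Then
$$W-W_m\le\delta_m(\beta)\,(W-u)+o(1).\tag{7}$$
For each $m$ and $\beta$, no constant smaller than $\delta_m(\beta)$ makes (7) true for all channels, even for Shannon rates with constant ratio.

*Proof.* Let $\mathbf q_0=\mathbf z_0$, $S_0=[N]$ and $\mathbf q_{t+1}=\mathbf q_t^{S_t}$. For $1\le t<m$, we choose $S_t$ so that
$$|S_t|\to\infty,\qquad V(\mathbf q_t)\le g_{S_t}(\mathbf q_t)+\beta E_{S_t}V(\mathbf q_t)+o(1).\tag{8}$$

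For a constant ratio, take $S_t=S(\mathbf q_t)$ from Lemma 2. Then $|S_t|\ge n(\mathbf q_t)\ge N\omega\lambda_1^{t-1}$.

If $f(1)\to0$, put $J=\lfloor f(1)^{-1/2}\rfloor$, which is at most $N$ because $f(1)\ge1/N$. Take an optimal set, and enlarge it to size $J$ if it is smaller. By Lemma 1 this costs at most $2f(J)\le2Jf(1)=o(1)$.

Let $M=\{|S_0|,\dots,|S_{m-1}|\}$. Lemma 4 gives $0\le s(\mathbf q_t)\le m$ for $t\le m$. Thus $\mathbf q_t^{[N]}$ and $\mathbf q_1$ each have at least $N\omega$ fresh channels, these numbers differ by at most $m$, and all other coordinates equal $\lambda_0$. By (3) and Lemma 4,
$$E_{[N]}H(\mathbf q_t)=H(\mathbf q_1)+o(1)\qquad(0\le t\le m,\ H\in\{V,V_M\}).\tag{9}$$
Lemmas 4 and 1, followed by (9), give
$$V(\mathbf q_m)\le E_{[N]}V(\mathbf q_{m-1})+o(1)=V(\mathbf q_1)+o(1).\tag{10}$$
Since $N\in M$ and $g_{[N]}(\mathbf q_m)=u+s(\mathbf q_m)/N\ge u$, we also have
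$$V_M(\mathbf q_m)\ge u+\beta V_M(\mathbf q_1)-o(1).\tag{11}$$

Put
$$v=V(\mathbf q_1)-\frac u{1-\beta},\qquad v_M=V_M(\mathbf q_1)-\frac u{1-\beta},\qquad G=\sum_{t=1}^{m-1}\beta^{t-1}\bigl(g_{S_t}(\mathbf q_t)-u\bigr).$$
Iterate (8) for $V$ and (1) for $V_M$ along $\mathbf q_1,\dots,\mathbf q_m$, using Lemma 4 at each step. With (10) and (11), we obtain
$$v\le G+\beta^{m-1}v+o(1),\qquad v_M\ge G+\beta^mv_M-o(1).$$
Therefore
$$v_M\ge\frac{1-\beta^{m-1}}{1-\beta^m}\,v-o(1)=\bigl(1-\delta_m(\beta)\bigr)v-o(1).$$

By (U) and Lemma 1, the action $[N]$ is optimal at $\mathbf z_0$. Hence (9) gives $W-u=\beta(1-\beta)v+o(1)$ and $W_M-u\ge\beta(1-\beta)v_M-o(1)$. This proves (7).

Finally, as $\lambda_1\to0$ we have $\kappa\to1$ and $\gamma\to\beta$. So (5), applied to Shannon rates with $\theta\le\omega$, rules out every smaller constant. ∎

### D. A bound for every number of channels

The error term in Theorem 2 is not uniform in $m$ and $\beta$. An optimal policy may narrow its action until only a few channels remain, and there the randomness of its width matters. Rounding all widths to a geometric grid handles this, but takes order $\varepsilon^{-1}\log N$ widths for a loss of $\varepsilon$. We remove the dependence on $N$ by using a grid for narrow actions and a small collection of mean trajectories for wide ones.

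***Theorem 3:*** There is a constant $C$, depending only on $\lambda_0$, such that every system with constant ratio satisfies
$$W-W_m\le C\,\frac{\ln m}{m}\qquad\text{for all }N,\ \beta\in(0,1),\ m\ge2 .$$
Conversely, for each channel and each $m$, the supremum of $W-W_m$ over $N$, $\beta$ and rates with constant ratio is at least $\kappa a/m$.

*Proof.* The converse follows from Theorem 1, since $\beta\,\delta_m(\gamma)\to1/m$ as $\beta\to1$.

For the upper bound we may assume $\theta\le\lambda_1$, since otherwise $W=0$. Let $S(\mathbf q)$ be as in Lemma 2. Fix $\varepsilon\in(0,1/2]$, and put $B=\lceil\varepsilon^{-2}\rceil$ and $N_0=2B/\varepsilon$. We will build a menu $M$ and bound $\Delta=V-V_M$. Implied constants depend only on $\lambda_0$.

*Step 1: a grid for narrow actions.* Put into $M$ the widths $\min\{N,\lfloor(1+\varepsilon)^j\rfloor\}$ for $0\le j\le\lceil\log_{1+\varepsilon}N_0\rceil$. A nonempty set of size $k\le N_0$ can then be enlarged to a size $k'\in M$ with $k'\le(1+\varepsilon)k$. This changes both $f$ and the average belief by at most $\varepsilon$. By Lemma 1,
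$$\Delta(\mathbf q)\le2\varepsilon+\beta E_{S(\mathbf q)}\Delta(\mathbf q)\qquad\text{if }|S(\mathbf q)|\le N_0 .\tag{12}$$
If $N\le N_0$, this gives $(1-\beta)\sup\Delta\le2\varepsilon$, and the menu is complete. In Steps 2–5 we assume $N>N_0$.

*Step 2: beliefs with few fresh channels.* Let $\Delta^*=\max_{0\le n\le B}\Delta(\mathbf z_n)$. Call $\mathbf q$ *settled* if $n(\mathbf q)\le B$, $s(\mathbf q)\ge-B$, and every non-fresh coordinate is at most $\omega$.

For such a belief, put $n=n(\mathbf q)$. The deficits $\omega-q_i$ of the non-fresh channels sum to $na-s(\mathbf q)\le2B$. After a uniformly random permutation of these channels, each has expected deficit at most $2B/(N-B)\le2\varepsilon$. Symmetry and Lemma 3 give $V_M(\mathbf q)\ge V_M(\mathbf z_n)-2\Lambda\varepsilon/\omega$, while monotonicity gives $V(\mathbf q)\le V(\mathbf z_n)$. Hence
$$\Delta(\mathbf q)\le\Delta^*+O(\varepsilon)\qquad\text{for settled }\mathbf q.\tag{13}$$
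If $|S(\mathbf z_n)|\le B$, then every successor of $\mathbf z_n$ under $S(\mathbf z_n)$ is settled. In that case (12) and (13) give
$$\Delta(\mathbf z_n)\le\beta\Delta^*+O(\varepsilon).\tag{14}$$

*Step 3: trajectories of wide actions.* It remains to treat the set $I=\{n\le B:|S(\mathbf z_n)|>B\}$. Write $h(\ell)=1+\beta+\dots+\beta^{\ell-1}$, and let $L$ be the least positive integer with $\beta^L\le\varepsilon h(L)$.

For $n\in I$, define the *trajectory of $n$* by $\mathbf q_0=\mathbf z_n$ and $\mathbf q_{t+1}=\mathbf q_t^{S(\mathbf q_t)}$. Stop it at the first time $\ell_n\ge1$ such that $n(\mathbf q_{\ell_n})\le B$ or $\ell_n=L$. The trajectory does not depend on $M$. Its widths $|S(\mathbf q_t)|$, $t<\ell_n$, all exceed $B$, by the definition of $I$ and Lemma 2.

Along the trajectory, $s(\mathbf q_t)\ge0$ by Lemma 4. Non-fresh coordinates stay at most $\omega$, because fresh channels are always used. So the last belief is settled if $\ell_n<L$. If $\ell_n=L$, then (2) gives $\Delta(\mathbf q_L)\le\Delta^*+2\Lambda$, and $\beta^L\le\varepsilon h(L)$. In both cases,
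$$\beta^{\ell_n}\Delta(\mathbf q_{\ell_n})\le\beta^{\ell_n}\Delta^*+O(\varepsilon)h(\ell_n).$$

Suppose that $M$ contains all widths of this trajectory. For $t<\ell_n$, equation (1) and Lemma 4 give
$$\Delta(\mathbf q_t)\le\beta E_{S(\mathbf q_t)}\Delta(\mathbf q_t)\le\beta\Delta(\mathbf q_{t+1})+O(\varepsilon).$$
Iterating,
$$\beta E_{S(\mathbf z_n)}\Delta(\mathbf z_n)\le\beta^{\ell_n}\Delta^*+O(\varepsilon)h(\ell_n).\tag{15}$$

*Step 4: nearby beliefs can share a trajectory.* For $n\le B<k\le N$ and $H\in\{V,V_M\}$, let $G_H(n,k)=g_S(\mathbf z_n)+\beta E_SH(\mathbf z_n)$, where $S$ has size $k$ and contains the fresh channels.

Passing from $n$ to $n+1\le B$ raises the belief of one used channel by $a$. Let $Y$ count the successes among the other $k-1$ used channels. By (3),
$$0\le G_H(n+1,k)-G_H(n,k)\le a\Bigl(\frac1k+\Lambda\,\mathbb E\frac1{Y+1}\Bigr)=O(1/B).$$
The last step holds because $Y$ dominates a binomial variable with parameters $k-1$ and $\lambda_0$, so that $\mathbb E[1/(Y+1)]\le1/(k\lambda_0)$.

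Now let $n,n'\in I$, with $k=|S(\mathbf z_n)|\in M$ and $k'=|S(\mathbf z_{n'})|$. With $d=|n-n'|/B$,
$$V(\mathbf z_{n'})=G_V(n',k')\le G_V(n,k')+O(d)\le G_V(n,k)+O(d),$$
$$V_M(\mathbf z_{n'})\ge G_{V_M}(n',k)\ge G_{V_M}(n,k)-O(d).$$
The difference $G_V(n,k)-G_{V_M}(n,k)$ is the left side of (15). Put $\rho_n=\varepsilon Bh(\ell_n)$. If $M$ contains the widths of the trajectory of $n$, we conclude that
$$\Delta(\mathbf z_{n'})\le\beta^{\ell_n}\Delta^*+O(\varepsilon)h(\ell_n)\qquad\text{for }n'\in I,\ |n'-n|\le\rho_n.\tag{16}$$

*Step 5: choosing the trajectories.* A longer trajectory costs more widths but serves a longer interval. We select greedily, as in the Vitali covering lemma. Pick a remaining $n\in I$ with the largest $\rho_n$, add the widths of its trajectory to $M$, and discard all points within distance $\rho_n$ of $n$. Repeat until no point remains.

The minimality of $L$ gives $\varepsilon h(L)\le2$ and $\beta^{L-1}\ge\varepsilon$. The first inequality implies $\rho_n\le2B$. The intervals of length $\rho_n$ centered at the selected points are disjoint and lie in $[-B,2B]$. Hence $\sum h(\ell_n)\le3/\varepsilon$, where the sum is over the selected points.

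The second inequality implies $L(1-\beta)\le1+\ln(1/\varepsilon)$. Since $\beta^\ell\le1/(1+\ell(1-\beta))$, every $\ell\le L$ satisfies
$$\ell\le\bigl(1+\ell(1-\beta)\bigr)h(\ell)\le\bigl(2+\ln(1/\varepsilon)\bigr)h(\ell).$$
So the selected trajectories contribute at most $3\varepsilon^{-1}(2+\ln(1/\varepsilon))$ widths.

Apply (14) or (16) at an index attaining $\Delta^*$. For some $\ell\ge1$, we get $(1-\beta^\ell)\Delta^*\le O(\varepsilon)h(\ell)$. Since $1-\beta^\ell=(1-\beta)h(\ell)$, it follows that $W-W_M\le(1-\beta)\Delta^*=O(\varepsilon)$.

*Step 6: choosing $\varepsilon$.* For every $N$, we now have a menu with loss $O(\varepsilon)$ and size at most $c\,\varepsilon^{-1}\ln(1/\varepsilon)$, where $c\ge2$ is an absolute constant. Take $\varepsilon=c\ln m/m$. If $\varepsilon\le1/2$, the menu has at most $m$ widths. Otherwise the trivial bound $W-W_m\le1<2\varepsilon$ suffices. ∎

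## IV. Examples

### A. One channel or all channels

Consider the menu $\{1,N\}$ suggested in [1], with constant ratio and $\theta\le\omega$. Let $X_t$ be the fraction of channels that are good in slot $t$. Under this menu, the realized reward is at most
$$f(1)+(X_t-\theta)^+\le f(1)+u+|X_t-\omega| .$$
Therefore $W_{\{1,N\}}\le u+f(1)+1/(2\sqrt N)$. Whenever $f(1)\to0$, this menu gains asymptotically nothing over uniform allocation.

Take the values $\lambda_0=0.1$, $\lambda_1=0.9$, $\beta=0.9$ and $R_k/C_k=2$ from [1], so that $\omega=1/2$ and $u=1/6$. Alternate between all channels and the $\lceil N/2\rceil$ channels with the highest beliefs. Since $f(\lceil N/2\rceil)\ge1/2$, the narrower slots earn at least $17/60-o(1)$ in expectation. Hence
$$W_{\{\lceil N/2\rceil,N\}}\ge\frac16+\frac{\beta}{1+\beta}\cdot\frac7{60}-o(1)>0.22$$
for large $N$. When $f(1)\to0$, replacing the width $1$ by an intermediate width thus raises the throughput by more than 30% for large $N$.

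### B. A system that needs every width

Theorem 3 bounds an additive loss. The next example shows that fewer than $N$ widths cannot guarantee any positive fraction of $W$ over all systems. For $N=3$, it makes the two-channel action indispensable. The system is close to break-even, so its optimal throughput is small.

***Theorem 4:*** Fix $N\ge2$, $\beta,\lambda_1\in(0,1)$ and an admissible $f$. For every sufficiently small $\lambda_0>0$, there is a constant ratio $\theta\in(0,1/2)$ with $W>0$ and $W_{N-1}=0$.

*Proof.* Extend (1) to beliefs in $[0,1]^N$ and to the values $\lambda_0=0$ and $\theta=0$. Lemma 1 still holds, and value iteration shows that $V_M$ is jointly continuous in $(\mathbf p,\lambda_0,\theta)$.

For $M\ne\emptyset$, let $Q_M(\theta)$ be the maximum in (1) at $\mathbf z_0$ over nonempty sets, and put $Q=Q_{[N]}$. Idling leaves $\mathbf z_0$ unchanged, so $V_M(\mathbf z_0)=\max\{0,Q_M(\theta)\}$.

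A slot of width $k$ earns at most the number of good channels minus $\theta f(k)$. Hence $Q(\theta)\le N\omega/(1-\beta)-\theta f(1)$. Since $Q(0)>0$, the function $Q$ has a least zero $\theta^*>0$, and $\theta^*\to0$ as $\lambda_0\to0$. We establish two facts at $\theta=\theta^*$ for small $\lambda_0$.

*(i) At $\mathbf z_0$, every nonempty action of width $k<N$ has negative value.* A successor with no successes has value $0$, by monotonicity and $V(\mathbf z_0)=0$. The value of a successor with one success tends to a limit $b>0$ that does not depend on $k$. Two or more successes have probability $O(\omega^2)$. So the value of an action of width $k$, divided by $\omega f(k)$, is
$$1-\theta^*/\omega+\beta b\,k/f(k)+o(1).$$
For small $\lambda_0$ this is strictly largest at $k=N$, where it is at most $0$. This proves (i).

*(ii) At a belief with $n\ge1$ fresh channels and all others at $\lambda_0$, every optimal action has width $n$.* By continuity, it suffices to check this at $\lambda_0=\theta=0$. There, using a channel of belief $0$ reveals nothing, so by Lemma 1 the set of fresh channels maximizes the continuation value. It earns $\lambda_1f(n)$ immediately. A nonempty set of size $k\ne n$ earns at most $\lambda_1f(k)\min\{1,n/k\}<\lambda_1f(n)$, and idling earns $0$. This proves (ii).

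Let a nonempty menu $M$ omit some width $n$. If $n=N$, then $Q_M(\theta^*)<0$ by (i). If $n<N$, the action $[N]$ leads with positive probability to a belief as in (ii), where $V_M<V$. That action then has negative value under $M$, and with (i) we again get $Q_M(\theta^*)<0$.

There are finitely many menus. Thus, for $\theta$ slightly below $\theta^*$, we have $Q(\theta)>0$ and $Q_M(\theta)<0$ for every nonempty proper menu $M$. ∎

## V. Conclusion

For a constant reward-to-penalty ratio and a stationary start, we have shown how many power levels equal-split allocation needs. When uniform allocation has nonnegative throughput and $N\to\infty$, the best $m$ levels lose, in the worst case, exactly the fraction $\delta_m(\beta)$ of the gain. For a fixed channel, an additive loss of $\varepsilon$ at every $N$ and $\beta$ requires $\Omega(1/\varepsilon)$ levels and is achieved with $O(\varepsilon^{-1}\log(1/\varepsilon))$. We have not closed this logarithmic gap, and we do not know whether Theorem 3 extends to ratios that vary with the width.
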